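# Masks in Federated Principal Component Analysis Can Hide Eigenvectors but Not Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated principal component analysis (PCA) asks for the $p$ dominant directions of a pooled $n\times n$ covariance matrix. In algorithms such as FAPS, each client replaces its data by a locally computed mask, without any shared key. We ask whether such masks can keep the other $n-p$ components secret. We consider all protocols that use real arithmetic, matrix factorizations and finitely many private parameters, and that either terminate or converge without branching. For $n\ge5$, we prove that if such a protocol finds an invariant subspace, then its messages and the input of a single client determine all $n$ pooled eigenvalues, up to a common shift and finitely many alternatives. If the clients are treated alike, the messages alone suffice. Eigenvectors behave differently. For $d$ clients with at least $n$ samples each and $n\ge2(d-1)(p+2)$, we give an exact protocol that discloses no local covariance matrix and no discarded eigenvector.

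## 1. Introduction

Let $A\in\mathbb R^{n\times m}$ hold $m\ge n$ samples, and let $1\le p<n$. PCA solves

$$\max_{Z^\top Z=I_p}\ \operatorname{tr}(Z^\top CZ),\qquad C=AA^\top. \tag{1}$$

Its answer is the subspace spanned by $p$ dominant eigenvectors of $C$. The remaining components are discarded, and owners of sensitive data may reasonably wish that nobody learn them.

### 1.1 Federated Setting

The samples are divided as $A=[A_1\ \cdots\ A_d]$ among $d\ge2$ clients, with $A_i\in\mathbb R^{n\times m_i}$. Thus $C=\sum_iC_i$, where $C_i=A_iA_i^\top$. Every message passes through a center.

Wang, Liu, and Zhang (2020) call an algorithm *intrinsically private* if no $C_i$ can be obtained from the shared quantities. They exclude encryption agreed in advance and coordinated masking. In their algorithm FAPS, client $i$ sends $Q_i^{(k)}Z^{(k)}$ in place of $C_iZ^{(k)}$, where the mask $Q_i^{(k)}$ depends nonlinearly on private quantities. They note that other eigensolvers can be masked in the same way. This raises the following question.

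> With the best possible local masks, which of the discarded components can be kept from every participant?

### 1.2 Overview of Related Works

Leakage has mostly been studied one algorithm at a time. Pathak and Raj (2010) observe that power iterates carry information on all eigenvectors. Wang, Liu, and Zhang (2020) recover $C_i$ from subspace iteration by solving linear equations. Their privacy argument for FAPS, like that in Wang, Liu, and Zhang (2021), is that the corresponding masked equations contain private unknowns. Chai et al. (2021) mask the data by orthogonal matrices, which a trusted authority distributes.

Among results on whole classes of protocols, Kushilevitz (1992) characterizes the finite functions that two parties can compute with perfect privacy. Nozari, Tallapragada, and Cortés (2017) show that exact averaging is incompatible with differential privacy. Neither result identifies what a PCA protocol must reveal.

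The closest works use the real-valued message model of Abelson (1980). Luo and Tsitsiklis (1991) prove that two parties need $n$ messages to find a root of a polynomial whose $n$ coefficients are shared additively. Luo and Tsitsiklis (1993) apply field extensions to obtain further message bounds. We borrow this model and the field-theoretic viewpoint. Our problem differs because the characteristic polynomial of a sum is not shared additively, and because we seek to identify the information that leaks.

Following a Galois group along a tower of fields is the idea behind the Abel–Ruffini theorem. Doyle and McMullen (1989) apply it to iterative root-finding.

### 1.3 Our Contributions

We answer the question in two parts.

1. **Eigenvalues cannot be hidden** (Theorem 4). In every exact algebraic protocol with $n\ge5$, the messages and one client's input disclose the entire spectrum up to a shift. This holds even when $p=1$. When clients are treated alike, the center needs no client's help.
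2. **Eigenvectors can be hidden** (Theorem 3). Secret rotations, chosen without coordination, give a finite exact protocol that leaves every $C_i$ and every discarded eigenvector undetermined.

To our knowledge, the first statement has no predecessor that applies to arbitrary nonlinear masks. The second shows that it is sharp in two respects: the spectrum cannot be replaced by the pooled matrix, and the client cannot in general be omitted.

### 1.4 Notations

The eigenvalues of $C$ are $\lambda_1\ge\dots\ge\lambda_n$. When they are simple, $P_a$ is the eigenprojector of $\lambda_a$, and $P_J=\sum_{a\in J}P_a$. We write $\bar B=B-\frac{\operatorname{tr}B}{n}I$. The eigenvalues $\bar\lambda_a$ of $\bar C$ form the *centered spectrum*. The symmetric and alternating groups are $\mathfrak S_n$ and $\mathfrak A_n$.

### 1.5 Organization

Section 2 sets up the model. Section 3 constructs the rotation protocol, and Section 4 states the disclosure theorem. Section 5 concludes, and the two main proofs are in the appendices.

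## 2. Algebraic Protocol Model

### 2.1 Messages and Local Masks

The input $x_i$ of client $i$ consists of $A_i$ and finitely many private real numbers, such as penalty parameters or random keys. It ranges over a connected open semialgebraic set $U_i$. We put $U=U_1\times\dots\times U_d$. The product form expresses the absence of shared secrets.

**Definition 1.** An *algebraic protocol* is a finite or infinite sequence of real messages

$$y_t=\phi_t(x_{i(t)},y_1,\dots,y_{t-1}),$$

where each $\phi_t$ is semialgebraic and each $y_t$ is real analytic as a function on $U$. Some messages are the entries of rank-$p$ orthogonal projectors $\Pi^{(1)},\Pi^{(2)},\dots$, called the outputs. A terminating protocol repeats its last output.

The protocol is *exact* if

$$\|(I-\Pi^{(k)})\,C\,\Pi^{(k)}\|_{\mathrm F}\to0 \tag{2}$$

on a set of inputs of positive measure. It is *anonymous* if the sets $U_i$ coincide and permuting the inputs only permutes the messages.

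Semialgebraic rules include arithmetic, orthonormalization, and exact eigenvalue and singular value decompositions. A message of the center depends only on earlier messages, so it can be attributed to any client. Public randomness is regarded as fixed.

Analyticity is no restriction for a terminating protocol. Finitely many semialgebraic functions are analytic near almost every input, and our results apply on each such neighborhood. For an infinite protocol, analyticity excludes endless branching on the data, such as transmission digit by digit.

### 2.2 Disclosure of a Quantity

Let $f,v_1,\dots,v_k$ be analytic semialgebraic functions on a connected open set. By the Jacobian criterion for algebraic dependence and the constant rank theorem, the following are equivalent:

- (a) $f$ is algebraic over $\mathbb R(v_1,\dots,v_k)$;
- (b) $\nabla f\in\operatorname{span}\{\nabla v_1,\dots,\nabla v_k\}$ almost everywhere;
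- (c) near almost every point, $f$ is a function of $v_1,\dots,v_k$.

**Definition 2.** In this case, $v_1,\dots,v_k$ *disclose* $f$. They disclose the centered spectrum if they disclose $\operatorname{tr}\bar C^{\,2},\dots,\operatorname{tr}\bar C^{\,n}$.

By (a), for almost every input, an observer of $v_1,\dots,v_k$ is left with finitely many candidates for a disclosed quantity.

### 2.3 FAPS as an Algebraic Protocol

Take equal sample sizes, $\|A_i\|_{\mathrm F}<1$, and private penalties $\beta_i\in(\beta,2\beta)$ with $\beta$ large. Start all clients at a common $Z^{(0)}$ and solve the local subproblems exactly.

If $P$ denotes the current local projector, the next one is the dominant rank-$p$ projector of

$$PC_iP+(I-P)C_i(I-P)+\beta_iZ^{(k)}Z^{(k)\top}.$$

This matrix is within distance one of $\beta_iZ^{(k)}Z^{(k)\top}$. Its dominant projector is therefore analytic and lies within $O(1/\beta)$ of $Z^{(k)}Z^{(k)\top}$. The center then orthonormalizes $(\sum_i\beta_i)Z^{(k)}+O(d)$, which has full rank, so its Gram–Schmidt basis is analytic too.

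This version of FAPS is thus algebraic and anonymous. Wang, Liu, and Zhang (2020) prove that for large $\beta$ every accumulation point of $Z^{(k)}$ spans an invariant subspace. This gives (2).

## 3. Algorithm Development

### 3.1 Rotating a Sum Without Knowing It

Suppose that a symmetric matrix $S=\sum_lS_l$ is shared among the clients. Let $O=I+N$ be a rotation that acts as the identity on the orthogonal complement of a subspace $W$. Then

$$OSO^\top-S=NS+SN^\top+NSN^\top \tag{3}$$

depends on $S$ only through its restriction $S|_W:W\to\mathbb R^n$. A client who learns this restriction can rotate the whole sum by adding (3) to its own share. It can then publish that share and keep $O$ secret.

### 3.2 Algorithm Description

Put $w=p+2$ and assume $n\ge2(d-1)w$.

**Algorithm 1** (federated PCA with rotation masks).

1. Fix orthogonal subspaces $W_1$ and $W_d$ of dimension $w$. Each client sets $S_i=C_i$. Throughout, $S$ denotes the current sum of the shares.
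2. For $i=1,\dots,d-1$:
   - If $i>1$, the center chooses a $w$-dimensional subspace $W_i$ orthogonal to $W_d$ and to $W_l+SW_l$ for all $l<i$.
   - Every client $l\ne i$ announces $S_l|_{W_i}$.
   - Client $i$ takes a secret rotation $O_i$ of $W_i$, adds $O_iSO_i^\top-S$ to $S_i$, and announces the new $S_i$.
3. Client $d$ now knows $S$. It announces the dominant rank-$p$ projector $\Pi_d$ of $S$.
4. For $i=d-1,\dots,1$, client $i$ announces $\Pi_i=O_i^\top\Pi_{i+1}O_i$. The output is $\Pi_1$.

The center can carry out its step because every current share is public on $W_l$ for $l<i$, and because it must avoid at most $(2i-1)w\le n-w$ dimensions. It chooses $W_i$ and an orthonormal basis by a fixed semialgebraic rule. In that basis, $O_i$ is the Cayley transform of a private skew-symmetric matrix. Hence Algorithm 1 is an algebraic protocol near almost every input.

### 3.3 Privacy of Local Matrices and Discarded Directions

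**Theorem 3.** Suppose that $n\ge2(d-1)(p+2)$ and $m_i\ge n$ for all $i$. For almost every input, Algorithm 1 returns the dominant rank-$p$ projector of $C$, and the following statements hold.

1. For every $i$, the messages and the inputs of all other clients leave a continuum of candidates for $\bar C_i$.
2. For every $j$ and every $a>p$, the messages and $x_j$ leave a continuum of candidates for $P_a$.
3. For every $j\ne d$ and every $a>p$, they also leave a continuum of candidates for $\lambda_1-\lambda_a$.

The proof is in Appendix A. Client $d$ does learn the spectrum, since it sees a matrix orthogonally similar to $C$. We show next that some client must be in this position.

## 4. Disclosure Analysis

**Theorem 4.** Let $n\ge5$, $1\le p<n$, and $m_1+\dots+m_d\ge n$. For every exact algebraic protocol, there are a client $j$ and an integer $T$ such that $x_j,y_1,\dots,y_T$ disclose the centered spectrum of $C$. If the protocol is anonymous, then $y_1,\dots,y_T$ alone disclose it.

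In particular, the version of FAPS in Section 2.3 discloses every difference $\lambda_a-\lambda_b$ to the center, even with two clients and secret penalties.

The proof, given in Appendix B, has three steps. First, each message replaces the Galois group of the characteristic polynomial by a normal subgroup. Since $\mathfrak A_n$ is simple, separating $p$ eigenvalues from the rest separates all of them. Second, once they are separated, each difference $\lambda_a-\lambda_b$ is a product of quantities known to individual clients. Third, the additive relations among these differences force a single client to know them all.

The theorem also describes what a mask can still conceal.

**Corollary 5.** Let $j$ be as in Theorem 4. Almost every input has a neighborhood in which any two inputs $x,x'$ with the same messages satisfy the following.

1. If $x_j'=x_j$, then $C'=OCO^\top+cI$ for an orthogonal $O$ and a scalar $c$. For an anonymous protocol, the condition $x'_j=x_j$ is unnecessary.
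2. The matrices $D_i=\bar C_i'-\bar C_i$ are mutually orthogonal in the Frobenius inner product.

*Proof.* By condition (c), there is a product neighborhood on which the centered spectrum is a function of the messages and $x_j$, or of the messages alone in the anonymous case. This proves the first claim.

By induction on $t$, every input that takes each block from either $x$ or $x'$ produces the same messages. Given two distinct clients, name them $i,k$ so that $i\ne j$. The first claim yields

$$\|\bar C+D_i\|_{\mathrm F}^2=\|\bar C\|_{\mathrm F}^2,\qquad \|\bar C+D_k+D_i\|_{\mathrm F}^2=\|\bar C+D_k\|_{\mathrm F}^2.$$

Subtraction gives $\langle D_i,D_k\rangle=0$. ∎

**Remark 6.** The shift cannot be removed from Theorem 4, because every client may first add a secret multiple of $I$ to its matrix. It is disclosed, however, if the objective values $\operatorname{tr}(\Pi^{(k)}C)$ are among the messages, as the stopping test of FAPS requires. This follows from Lemma 7 below and the identity $\operatorname{tr}(P_JC)=\sum_{a\in J}\bar\lambda_a+\frac pn\operatorname{tr}C$.

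## 5. Conclusions

Local masks can conceal the directions of the discarded principal components. They cannot conceal the differences of their variances from a center that cooperates with one suitable client. When clients are treated alike, the center alone can determine those differences.

Both results concern what is determined in exact arithmetic. Theorem 4 does not bound the cost or the conditioning of a reconstruction, and Theorem 3 is not a differential privacy guarantee. Infinite protocols that keep branching on the data or keep drawing fresh private noise are not covered. In particular, the adaptive implementation of FAPS is covered only on open sets where it follows a fixed schedule. We do not know whether Theorem 4 extends to analytic rules that are not algebraic.

## Appendix A. Proof of the Privacy of Rotation Masks

*Proof of Theorem 3.* Almost every input has a simple pooled spectrum and matrices $A_i$ of full row rank. Every small symmetric change of $C_i$ is then produced by a small change of $A_i$.

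Let $\Pi$ be the dominant projector of $C$. Let $S^{[i]}$ be the sum of the shares before pass $i$ of step 2, and let $S^{[d]}$ be the final sum. With $O_{<i}=O_{i-1}\cdots O_1$, we have

$$S^{[i]}=O_{<i}CO_{<i}^\top,\qquad \Pi_i=O_{<i}\Pi O_{<i}^\top.$$

Thus $\Pi_1=\Pi$. We now change the input of one client at a time without changing any message.

*A client $i<d$.* The space $W_i\cap\ker\Pi$ has dimension at least two. Let $R$ be a small rotation of this space, extended by the identity. It commutes with $\Pi$ and with each $O_l$ for $l<i$, and hence with $\Pi_i$. Replace

$$C_i\ \text{ by }\ C_i+D,\quad\text{where } D=RS^{[i]}R^\top-S^{[i]},\qquad\text{and}\qquad O_i\ \text{ by }\ O_iR^\top.$$

For $l<i$, the rotation $R$ fixes $W_l$ and $S^{[i]}W_l$ pointwise. Hence $D|_{W_l}=0$, and the earlier passes are unchanged.

In pass $i$, the sum begins as $RS^{[i]}R^\top$ and ends as $S^{[i+1]}$. The other shares are as before, so client $i$ announces the same share. All later passes and step 3 are then unchanged. In step 4, client $i$ announces $R\Pi_iR^\top=\Pi_i$.

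Thus all messages are unchanged, while the pooled matrix becomes

$$O_{<i}^\top RS^{[i]}R^\top O_{<i}=RCR^\top.$$

Only finitely many orthogonal matrices commute with $C$. The traceless matrix $D=RCR^\top-C$ therefore takes a continuum of values.

*Client $d$.* Choose a unit vector $e\in W_d\cap\ker\Pi$ as a measurable function of $\Pi$, and replace $C_d$ by $C_d+\varepsilon ee^\top$. Since $e\perp W_l$ for $l<d$, step 2 is unchanged. Also $O_{<d}\,e=e$, so $\Pi_de=0$. For small $\varepsilon$, the dominant projector in step 3 is therefore unchanged, and so is step 4. This completes the proof of statement 1.

Under an orthogonally invariant density for $C$, and conditionally on $\Pi$, the trailing eigenlines are those of a uniformly random orthonormal basis of $\ker\Pi$. The map $A\mapsto AA^\top$ is a submersion almost everywhere. Hence, for almost every input, no trailing eigenvector $u_a$ is orthogonal to $e$ or to $W_1\cap\ker\Pi$.

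The change at client 1 can then move every trailing eigenline, which proves statement 2 for $j\ne1$. For the change at client $d$, differentiation at $\varepsilon=0$ gives, for $a>p$,

$$\dot\lambda_1=0,\qquad \dot\lambda_a=(e^\top u_a)^2\ne0,\qquad \dot u_a=\sum_{b\ne a}\frac{(e^\top u_a)(e^\top u_b)}{\lambda_a-\lambda_b}\,u_b\ne0,$$

where the last inequality uses $n-p\ge2$. This proves statement 2 for $j=1$, and statement 3. ∎

## Appendix B. Proof of the Disclosure of the Spectrum

Besides basic Galois theory and commutative algebra, we use three published results.

- **Linear disjointness** (Lang, 2002, Chapter VIII, §4). Algebraically independent extensions of an algebraically closed field are linearly disjoint over it.
- **Specialization** (Lang, 2002, Chapter VII, §2). Suppose that a monic polynomial over $\mathbb C[x]$ remains separable when some variables are given constant values. Then the Galois group of the specialized polynomial embeds in the original one.
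- **Units on a product** (Rosenlicht, 1961). An invertible regular function on a product of irreducible varieties over an algebraically closed field is a product of invertible regular functions on the factors.

We first replace convergence by an algebraic statement.

**Lemma 7.** There are an integer $T$, a connected open set $\mathcal B\subset U$ on which $C$ has a simple spectrum, and a set $J$ of $p$ indices, such that $y_1,\dots,y_T$ disclose every message and every entry of $P_J$ on $\mathcal B$. If the objective values are messages, they also disclose $\operatorname{tr}(P_JC)$.

*Proof.* The messages are algebraic over $\mathbb R(x)$. The field they generate therefore has a finite transcendence basis $v$ among some $y_1,\dots,y_T$.

At almost every input, $v$ has full rank and $C$ has a simple spectrum. Hence there is a box $\mathcal B$ with analytic coordinates $(v,z)$ on which the spectrum is simple and (2) holds on a set of positive measure. By condition (b), every message is independent of $z$ on $\mathcal B$. If there are no coordinates $z$, the conclusion is immediate.

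Otherwise, by Fubini's theorem, there is a set of values $v$ of positive measure for which (2) holds on a set of $z$ of positive measure. Fix such a $v$ and an accumulation point $\Pi$ of the outputs. Then $\Pi$ commutes with $C(v,z)$ for those $z$, and by analyticity for all $z$. By continuity, $\Pi=P_J(v,z)$ for a set $J$ that does not depend on $z$.

One of the finitely many sets $J$ occurs for a non-null set of $v$. For this $J$, the analytic function $\partial P_J/\partial z$ vanishes identically, so condition (b) holds. If the objective values are messages, the same argument applies to their subsequential limit $\operatorname{tr}(P_JC)$. ∎

We regard the messages, eigenvalues and eigenprojectors on $\mathcal B$ as defined over an algebraic closure $\Omega$ of $\mathbb C(x)$. The partial derivatives in the coordinates of $x$ extend uniquely to derivations of $\Omega$. The eigenvalues are linearly independent over $\mathbb C$, because $m\ge n$ makes the spectrum range over a set with nonempty interior.

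Applying any derivation $\partial$ to $CP_a=\lambda_aP_a$ gives

$$\partial\lambda_a=\operatorname{tr}(P_a\,\partial C),\qquad P_b(\partial C)P_a=(\lambda_a-\lambda_b)\,P_b\,\partial P_a\quad(b\ne a). \tag{4}$$

Writing $\operatorname{acl}$ for algebraic closure inside $\Omega$, define

$$F_t=\operatorname{acl}\,\mathbb C(y_1,\dots,y_t),\qquad E_{i,t}=\operatorname{acl}\,F_t(x_i).$$

These fields hold the quantities disclosed by the first $t$ messages, without and with the input of client $i$. Definition 1 gives $y_t\in E_{i(t),t-1}$. Let $R_t$ be the ring generated by $E_{1,t},\dots,E_{d,t}$, and let $M_t$ be its fraction field. Put $M_{-1}=\mathbb C(x)$.

**Lemma 8.** For every $t\ge0$, the following hold.

1. $R_t=E_{1,t}\otimes_{F_t}\dots\otimes_{F_t}E_{d,t}$. In particular, $E_{j,t}$ meets the field generated by the other $E_{i,t}$ exactly in $F_t$.
2. Let $\partial$ be a coordinate derivative and let $e\in E_{i,t}$. Then $\partial e$ is a linear combination of $1,\partial y_1,\dots,\partial y_t$ with coefficients in $\mathbb C(x_i,y_1,\dots,y_t,e)$. Moreover, $\partial y_1,\dots,\partial y_t\in R_t$.

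*Proof.* We always have

$$\sum_i\operatorname{trdeg}(E_{i,t}/F_t)\ \ge\ \operatorname{trdeg}(\Omega/F_t),$$

with equality at $t=0$. If $y_t\in F_{t-1}$, nothing changes at time $t$. Otherwise the right side and the term of the sender both decrease by one, and no other term increases. Equality therefore persists. The fields $E_{i,t}$ are thus algebraically independent over $F_t$, and linear disjointness proves part 1.

The first claim of part 2 follows by differentiating the minimal polynomial of $e$ over $\mathbb C(x_i,y_1,\dots,y_t)$. Applying it to $y_s\in E_{i(s),s-1}$ gives $\partial y_s\in R_{s-1}$ by induction on $s$. ∎

Let $\Gamma_t$ be the group of automorphisms of $\Omega$ that fix $M_t$ pointwise. Let $G_t\subset\mathfrak S_n$ be the group of permutations of the eigenvalues that it induces.

**Lemma 9.** For each $t\ge0$, the group $\Gamma_{t-1}$ fixes $F_t$ pointwise and maps every $E_{i,t}$ onto itself. Moreover, there is an index $t\in\{0,\dots,T\}$ such that $G_{t-1}\supseteq\mathfrak A_n$ and $\lambda_1,\dots,\lambda_n\in M_t$.

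*Proof.* We have $F_0=\mathbb C\subset M_{-1}$, and $F_t\subset E_{i(t),t-1}\subset M_{t-1}$ for $t\ge1$. Hence $\Gamma_{t-1}$ fixes $F_t(x_i)$ pointwise and preserves its algebraic closure. It follows that $\Gamma_{t-1}$ preserves $M_t$, so $G_t$ is normal in $G_{t-1}$.

To show that $G_{-1}\supseteq\mathfrak A_n$, specialize the first $n-1$ columns of $A$ to $\sqrt a\,\mathbf e_a$, where $\mathbf e_a$ are the coordinate vectors. Keep the next column as a variable vector $u$, and set all other variables to zero. With $(\theta_1,\dots,\theta_n)=(1,\dots,n-1,0)$, the characteristic polynomial becomes

$$\prod_a(\lambda-\theta_a)-\sum_au_a^2\prod_{b\ne a}(\lambda-\theta_b).$$

Its $n$ lower coefficients are an invertible affine function of $u_1^2,\dots,u_n^2$. Its Galois group over $\mathbb C(u_1^2,\dots,u_n^2)$ is therefore $\mathfrak S_n$. The extension $\mathbb C(u)$ of that field is abelian, so the group over $\mathbb C(u)$ contains the commutator subgroup $\mathfrak A_n$. Specialization now gives $G_{-1}\supseteq\mathfrak A_n$.

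By Lemma 7, $\sum_{a\in J}\lambda_a=\operatorname{tr}(P_JC)\in M_T$. Thus $G_T$ preserves $J$ and does not contain $\mathfrak A_n$. Take the first $t$ with $G_t\not\supseteq\mathfrak A_n$. Then $G_t$ is normal in $\mathfrak A_n$ or $\mathfrak S_n$. Since $n\ge5$, it is trivial, and all eigenvalues lie in $M_t$. ∎

Fix this $t$, and write $F=F_t$ and $E_i=E_{i,t}$.

**Lemma 10.** For $a\ne b$, there are nonzero $e_i\in E_i$ such that $\lambda_a-\lambda_b=e_1\cdots e_d$.

*Proof.* Choose fields $F(x_i)\subset E_i'\subset E_i$, finitely generated over $F$. Take them large enough that $R'=E_1'\otimes_F\dots\otimes_FE_d'$ contains all coordinate derivatives of $y_1,\dots,y_t$, and that its fraction field contains the eigenvalues. By Lemma 8, every coordinate derivative maps $R'$ into itself.

Each $E_i'$ is the function field of a smooth irreducible affine $F$-variety $V_i$, and $R'$ is a localization of the coordinate ring of $V_1\times\dots\times V_d$. Hence $R'$ is a regular Noetherian domain and is integrally closed. The eigenvalues are integral over $\mathbb C[x]\subset R'$, so they belong to $R'$.

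It suffices to show that $\lambda_a-\lambda_b$ is a unit of $R'$. After the $V_i$ are shrunk, Rosenlicht's theorem then gives the factorization.

Suppose that it is not a unit. By Krull's principal ideal theorem, it lies in a prime $\mathfrak p$ of height one. The localization $\mathcal O=R'_{\mathfrak p}$ is a discrete valuation ring, and it is stable under the coordinate derivatives. Let $\pi$ generate its maximal ideal.

We claim that $A$ has rank $n$ modulo $\pi$. If not, the prime $\mathfrak q=\mathfrak p\cap\mathbb C[x]$ contains all maximal minors of $A$. It also contains the discriminant of the characteristic polynomial of $AA^\top$. The matrices of rank less than $n$ form a proper irreducible variety. The discriminant does not vanish identically on it, as the case $AA^\top=\operatorname{diag}(1,\dots,n-1,0)$ shows. Thus $\mathfrak q$ has height at least two.

By the Jacobian criterion, there are then $f_1,f_2\in\mathfrak q$ whose gradients have a $2\times2$ minor outside $\mathfrak q$. But $f_l=\pi g_l$ with $g_l\in\mathcal O$, so

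$$\nabla f_l\equiv g_l\nabla\pi\pmod\pi,\qquad l=1,2.$$

Every such minor therefore lies in $\mathfrak q$. This contradiction proves the claim.

It follows that $A$ has a right inverse $A^+$ over $\mathcal O$. Given a constant symmetric matrix $B$, take the $\mathcal O$-linear combination $\partial_B$ of coordinate derivatives with $\partial_BA=\frac12B(A^+)^\top$. It preserves $\mathcal O$ and satisfies $\partial_BC=B$.

The first formula in (4) gives $\operatorname{tr}(P_cB)\in\mathcal O$ for all $c$ and $B$. Since $P_c$ is symmetric, its entries lie in $\mathcal O$. The second formula then gives

$$P_bBP_a\equiv0\pmod\pi\qquad\text{for every constant symmetric }B.$$

Both projectors have trace one, so both are nonzero modulo $\pi$. Choose $u\in\mathbb C^n$ with $P_au\not\equiv0$ and $P_bu\not\equiv0$. For $B=uu^\top$, we obtain $(P_bu)(P_au)^\top\equiv0$. This is impossible over the field $\mathcal O/\pi\mathcal O$. ∎

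*Proof of Theorem 4.* We first find a client who knows the ratios of the eigenvalue differences. Put

$$r=\frac{\lambda_1-\lambda_3}{\lambda_1-\lambda_2},\qquad\text{so that}\qquad 1-r=\frac{\lambda_3-\lambda_2}{\lambda_1-\lambda_2}.$$

By Lemma 10, both are pure tensors in $E_1\otimes_F\dots\otimes_FE_d$. Write $r=e_1\cdots e_d$. If two factors $e_j,e_k$ were outside $F$, then

$$1-r=1\otimes1-e_j\otimes\prod_{i\ne j}e_i$$

would have rank two as a tensor between $E_j$ and the remaining factors. Hence $r\in E_j$ for some $j$.

The group $\Gamma_{t-1}$ preserves $E_j$ and induces all of $\mathfrak A_n$, which is 3-transitive. Therefore $(\lambda_1-\lambda_a)/(\lambda_1-\lambda_2)\in E_j$ for every $a$. Let $N$ be the field generated by the $E_i$ with $i\ne j$. Factoring $\lambda_1-\lambda_2$ by Lemma 10, we obtain

$$\bar\lambda_a=h\,g_a\quad(a=1,\dots,n),\qquad h\in N,\quad g_a\in E_j. \tag{5}$$

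It remains to show that the common factor $h$ is eventually disclosed to the same client. Put $g=\sum_{a\in J}g_a$, so that

$$hg=\sum_{a\in J}\lambda_a-\frac pn\operatorname{tr}C. \tag{6}$$

We claim that $g\notin F$. Otherwise $\sum_{a\in J}\bar\lambda_a\in N$. The group $\Gamma_{t-1}$ preserves $N$ and is transitive on sets of $p$ indices, so every sum of $p$ distinct centered eigenvalues lies in $N$. Subtracting two such sums shows that every $\lambda_a-\lambda_b$ lies in $N$. Then $r\in N\cap E_j=F$, and $\Gamma_{t-1}$ fixes $r$. This is false, because the cycle $(3\,4\,5)$ changes $r$.

Since $F$ is algebraically closed, $g$ is transcendental over $F$. Hence there is an $F$-derivation $\delta$ of $E_j$ with $\delta g=1$. By Lemma 8, it extends to a derivation of $M_t$ that vanishes on $N$. Then $\delta C=\delta C_j$, and this matrix has entries in $E_j$. Applying $\delta$ to (6) and using (4) gives

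$$h=\operatorname{tr}\Big(\big(P_J-\tfrac pnI\big)\,\delta C_j\Big).$$

By Lemma 7, the entries of $P_J$ lie in $F_T$. Thus $h\in E_{j,T}$, and (5) gives $\bar\lambda_a\in E_{j,T}$ for every $a$. Each $\operatorname{tr}\bar C^{\,s}$ is therefore algebraic over $\mathbb R(x_j,y_1,\dots,y_T)$. The resulting polynomial identities extend from $\mathcal B$ to $U$ by analyticity. This proves the first assertion.

Finally, suppose that the protocol is anonymous, and choose $k\ne j$. Exchanging the inputs of clients $j$ and $k$ fixes $\operatorname{tr}\bar C^{\,s}$ and permutes the messages, all of which lie in $F_T$. Applying this exchange to the polynomial identities shows that $\operatorname{tr}\bar C^{\,s}\in E_{k,T}$ as well. By Lemma 8, $E_{j,T}\cap E_{k,T}=F_T$, which proves the second assertion. ∎
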